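# Sharp Limits for the Stationary Points of the Dual Focal Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

The dual focal loss (DFL) of Tao, Dong and Xu modifies the focal loss using the probability ranked just after the true class. It was proposed with two guarantees: it preserves the order of the class posteriors, and it shrinks the under-confident region. We find the best possible form of both at the stationary points of the instance-wise risk, which is where gradient descent can converge.

For $\gamma\ge1$ and any number of classes, the predicted class has at least $2^{-\gamma}$ times the largest posterior. Strict local minima show that this factor is optimal. At $\gamma=5$, a class with posterior 4% can hold the prediction against a class with posterior 96%. For $\gamma\ge2$, stationary predictions are under-confident above an explicit threshold between $2/3$ and $0.7$, which cannot be lowered. When the competing posterior mass is spread over many classes, the confidence gain over the focal loss tends to zero.

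Finally, consider any smooth monotone loss of the same two probabilities, used for every number of classes. If all its stationary points predict a Bayes class, it must ignore the dual logit on misclassified samples. A gated version of DFL does so and is Bayes-optimal at every stationary point.

## 1. Introduction

A classifier is calibrated when its confidence matches its chance of being right. Networks trained with cross-entropy are often over-confident (Guo et al., 2017). The focal loss (FL) of Lin et al. (2017) reduces this effect (Mukhoti et al., 2020), at the price of a bias towards under-confidence (Charoenphakdee et al., 2021).

Tao et al. (2023) proposed DFL to remove part of that bias. DFL rewards the gap between the true class and the class ranked after it, called the dual logit. From a first-order condition for the instance-wise risk, they argue that DFL preserves the order of the posteriors and has a smaller under-confident region than FL. This raises two questions. How strong can these guarantees be made? Could another formula using the same dual logit do better?

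Each class is pulled up by its own label, but it is also pushed down by the label ranked just above it. The first-order condition of Tao et al. omits this second effect. We restore it and allow for ties between classes. The dual logit then turns out to favour whichever class is currently in the lead. This raises confidence, and it also protects wrong predictions.

We make three contributions. **(1)** For $\gamma\ge1$, the worst ratio between the largest posterior and the posterior of the predicted class, over stationary points, is exactly $2^\gamma$. **(2)** For $\gamma\ge2$, we find the exact confidence level above which under-confidence is guaranteed. We also exhibit posteriors on which DFL asymptotically gains nothing over FL. **(3)** We prove a lower bound for all smooth monotone losses using this dual logit, and construct one whose stationary points are all Bayes-optimal.

## 2. Related Work

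The first line of work studies the minimizer of the focal risk. Charoenphakdee et al. (2021) prove that it preserves order, that it determines the posterior, and that it is under-confident when its confidence exceeds $1/2$. Their approach through the first-order condition, and the function $\phi$ below, are our starting point. Komisarenko and Kull (2024) and Bao and Charoenphakdee (2025) express improper losses as proper losses composed with a link. Shah et al. (2026) study the associated entropy. The focal risk is strictly convex in the prediction, so its only stationary point is its minimizer.

The second line uses more than one logit. The closest work is Tao et al. (2023). Lin et al. (2025) observe that differentiating a focal weight distorts the intended weighting of samples, and they detach the weight from the gradient. Dawid et al. (2012) characterize proper losses that read a fixed neighbourhood of the true class. Theorem 3 is in that spirit, but its neighbourhood depends on the ranking and it does not assume properness. We know of no earlier bounds for the stationary points of DFL under the full first-order condition.

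The third line supplies general tools. Classification calibration (Zhang, 2004; Bartlett et al., 2006; Tewari and Bartlett, 2007) concerns global minimization. Convergence theory for nonsmooth training, such as Davis et al. (2020), assumes a locally Lipschitz objective, whereas DFL is discontinuous. We therefore define stationarity at ties by the convexification of Filippov (1988).

## 3. Methodology

### 3.1 Problem Formulation

Fix an input with posterior $\eta$ over $K\ge2$ classes, with all $\eta_i>0$. The prediction is $q=\operatorname{softmax}(z)$. Any maximizer $a$ of $q$ is a *predicted class*. The prediction is *under-confident* if $q_a<\eta_a$ and *over-confident* if $q_a>\eta_a$. When $a$ is a Bayes class, these are the definitions of Tao et al. We assume $\gamma\ge1$ throughout and write $L(t)=\log(1/t)$.

**Focal Loss.** FL is $f(q_y)$, where $f(t)=(1-t)^\gamma L(t)$ and $y$ is the label. Put
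$$d(t)=-f'(t)=(1-t)^\gamma r(t),\qquad r(t)=\frac1t+\frac{\gamma L(t)}{1-t},\qquad \phi(t)=t\,d(t).$$
Both $r$ and $d$ have negative derivative on $(0,1)$, and $d$ falls from $\infty$ to $0$.

**Dual Focal Loss.** A *ranking* of $q$ lists the classes in non-increasing order of $q$. It is unique when $q$ has no ties. Let $i^-$ and $i^+$ be the classes just before and just after $i$. For the last class we set $q_{i^+}=0$. DFL is $F(q_y,q_{y^+})$, where
$$F(u,v)=w^\gamma L(u),\qquad w=1-u+v.$$
We write
$$D=-\partial_uF=\frac{w^\gamma}{u}+\gamma w^{\gamma-1}L(u),\qquad C=\partial_vF=\gamma w^{\gamma-1}L(u).$$

### 3.2 The Dual Logit Favours the Leader

Take two classes and $q=(p,1-p)$ with $p>1/2$. The expected DFL is
$$2^\gamma\eta_1f(p)+\eta_2f(1-p).\tag{1}$$
Thus DFL is exactly FL with the evidence for the current leader multiplied by $2^\gamma$, whether or not the leader is right.

The derivative of (1) is $\eta_2d(1-p)-2^\gamma\eta_1d(p)$, which increases to $+\infty$. It is negative near $p=1/2$ whenever $\eta_2<2^\gamma\eta_1$. In that case, gradient flow started with class 1 in the lead converges with class 1 still in the lead.

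For example, take $\gamma=5$, the best value in the CIFAR-10 sweep of Tao et al., and $\eta=(0.04,0.96)$. Any symmetric continuous initialization ends at the wrong class with probability $1/2$. Temperature scaling cannot repair this, because it preserves the ranking.

## 4. Theoretical Evidence

We first derive the stationarity condition and show that no number of classes makes the example above worse. We then locate the under-confident region. The proofs are in the appendices.

### 4.1 Instance-wise Conditional Risk

Under a given ranking, the risk is $\mathcal R=\sum_i\eta_iF(q_i,q_{i^+})$. Let $D_i$ and $C_i$ denote $D$ and $C$ at $(q_i,q_{i^+})$. Then
$$-\partial\mathcal R/\partial q_i=\eta_iD_i-\eta_{i^-}C_{i^-},$$
where the second term is absent for the first class. The gradient in the logits vanishes exactly when these $K$ quantities are equal.

We call $q$ **stationary for $\eta$** if, for some number $\lambda$ and some random ranking of $q$,
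$$\mathbb E\big[\eta_iD_i-\eta_{i^-}C_{i^-}\big]=\lambda\qquad\text{for all }i.\tag{2}$$

Every tie-free local or global minimizer is stationary. So is every finite limit of gradient descent on the logits, provided the iterates are tie-free and the step sizes have infinite sum. Indeed, the step-weighted average of the gradients then tends to zero. Each late gradient is close to the gradient at the limit under one of the limit's rankings. Hence zero is a convex combination of those gradients.

Definition (2) describes a tie through the gradients around it. It does not use the loss value assigned exactly at a tie, and we make no claim about minimizers that depend on that value.

Conversely, let $q_1\ge\dots\ge q_K$. This $q$ is stationary for the posterior obtained by normalizing
$$\eta_1=\frac1{D_1},\qquad \eta_i=\frac{1+\eta_{i-1}C_{i-1}}{D_i}\quad(i\ge2).\tag{3}$$

**Theorem 1.** *Let $\gamma\ge1$ and $K\ge2$.*

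*(a) Let $q$ be stationary for $\eta$. Let $a$ be a predicted class, or any class tied with no other. Then*
$$q_b\le q_a\quad\Longrightarrow\quad\eta_b\le2^\gamma\eta_a.$$
*In particular, every predicted class $a$ satisfies*
$$\max_b\eta_b-\eta_a\le\frac{2^\gamma-1}{2^\gamma+1}.$$

*(b) For every $K$, both bounds are approached by the predicted class of tie-free strict local minimizers of $\mathcal R$.*

*(c) Fix $\eta$ and a tie-free initialization. For all sufficiently large $\gamma$, gradient flow on the logits never changes the initial ranking.*

Tao et al. state order preservation for the risk minimizer, but their proof uses only a first-order condition. Part (b) shows that the correct first-order condition does not imply it. Part (a) is the strongest replacement, with a constant independent of $K$. At $\gamma=5$, the supremum of the excess error is $31/33$. For FL it is zero.

### 4.2 Over-confidence and Under-confidence

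The next identity extends (1) to any number of classes.

**Lemma 1.** *Let $q$ be stationary for $\eta$, with class 1 as its only predicted class. Put $p=q_1$, $v=\max_{i\ne1}q_i$ and $x=v/(1-p)\in(0,1]$. Then*
$$\frac{\eta_1}{1-\eta_1}=\frac{p}{1-p}\cdot\frac{\bar\psi}{(1+x)^\gamma\phi(p)},\tag{4}$$
*for a number $\bar\psi$ satisfying $\min\{1,\phi(s)\}\le\bar\psi\le1+\gamma\sqrt v$ for every $s\in[v,1)$.*

The leader's dual logit contributes the factor $(1+x)^\gamma$. This factor equals $2^\gamma$ when there is a single rival. It approaches 1 when there are many small rivals.

**Theorem 2.**

*(a) Let $\gamma\ge2$. The equation $2^\gamma\phi(p)=\phi(1-p)$ has a unique root $v_\gamma$ in $(1/2,1)$, and*
$$2/3<v_\gamma<0.7.$$
*For every $K$, every stationary prediction with confidence above $v_\gamma$ is under-confident. For every $K$ and every $p\in(1/2,v_\gamma)$, some posterior has an over-confident strict local minimizer with confidence $p$. When $p$ is close to $v_\gamma$, this minimizer can be chosen to predict the Bayes class.*

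*(b) Let $\gamma\ge1$ and $\theta\in(0,1)$. Take a sequence of posteriors with $\eta_1=\theta$ and $\max_{i\ne1}\eta_i\to0$. Along any corresponding sequence of stationary predictions, the confidence tends to the unique $p_\theta$ with*
$$(1-p_\theta)\,d(p_\theta)=\frac{1-\theta}{\theta}.$$
*The confidence of the FL minimizer has the same limit.*

So DFL moves the start of guaranteed under-confidence from at most $1/2$ to exactly $v_\gamma$. No choice of $\gamma\ge2$ moves it to $0.7$. The following numbers are for $\gamma=5$, where $v_5\approx0.681$.

- The region is smaller than Tao et al. state. Their criterion classifies $q=(2/3,1/3)$ as under-confident, but this prediction is stationary for $\eta_1\approx0.597$.
- Above the threshold, the bias is large. By (4), a confidence of $0.9$ requires a posterior above $0.9997$.
- With many small rivals, the bias is that of FL. A posterior of $0.934$ gives a limiting confidence of about $0.55$ under both losses.

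## 5. Ablation Study

We now ask whether another formula can avoid wrong stationary points. Call $F$ a *dual loss* if it is $C^1$ on
$$\{(u,v):0<u<1,\ 0\le v\le\min(u,1-u)\}$$
and satisfies $D=-\partial_uF>0$ and $C=\partial_vF\ge0$. Equations (2) and (3) apply unchanged. Define
$$\rho(F)=\sup\frac{\max_b\eta_b}{\eta_a},$$
where the supremum is over all $K$, all $\eta$, all stationary $q$ and all predicted classes $a$, including tied ones. Then $\rho=1$ for FL, and $\rho=2^\gamma$ for DFL by Theorem 1.

**Theorem 3.**

*(a) For every dual loss and all $0<v'<v\le u$ with $2u+v\le1$,*
$$\rho(F)\ \ge\ 1+\frac{F(u,v)-F(u,v')}{3\,\big(F(v',v')-F(u,v')\big)}.$$
*In particular, $\rho(F)=1$ forces $F(u,v)=F(u,0)$ whenever $v\le u$ and $2u+v\le1$.*

*(b) For $\gamma\ge1$, the gated loss*
$$F(u,v)=\big(1-u+\chi(u)v\big)^\gamma L(u),\qquad \chi(u)=\big(\max\{2u-1,0\}\big)^2,$$
*is a dual loss with $\rho(F)=1$.*

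A sample whose label is not ranked first always has $2q_y+q_{y^+}\le1$. So part (a) says that any use of the dual logit on misclassified samples costs Bayes optimality at some stationary point. Part (b) shows that the dual logit can still be used on confident, correct samples. With two classes, the gated loss replaces $2^\gamma$ in (1) by $(1+\chi(p))^\gamma$. This factor rises from 1 at the decision boundary to $2^\gamma$ at full confidence.

## 6. Conclusion

At its stationary points, DFL identifies the most likely class only up to the sharp factor $2^\gamma$. For $\gamma\ge2$, it remains under-confident above a sharp threshold below $0.7$. With two classes, its confidence gain and its wrong predictions come from the same reweighting of the leader.

These results concern the instance-wise population risk. They do not address generalization, and they do not assert that gradient descent always converges. We have not tested the gated loss empirically.

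## A. Proof of Theorem 1

We use three facts about DFL, for $0<u<1$ and $0\le v\le u$. First, $D$ increases with $w$, and $w\le1$. Therefore
$$\max\{d(u),\,w^\gamma D(u,u)\}\le D(u,v)\le D(u,u)\le\frac{1+\gamma/e}{u}.\tag{5}$$

Second, let $u+v\le1$ and $x=v/(1-u)$. Substituting $w=(1+x)(1-u)\le2(1-u)$ gives
$$D+xC=(1+x)^\gamma d(u),\qquad D+C\le2^\gamma d(u).\tag{6}$$

Third, $L(u)/(1-u+v)$ decreases in $u$, because $uL(u)\le1-u$. So for $v>0$,
$$\frac{C}{D-C}=\frac{\gamma uL(u)}{w}\le\gamma uL(v).\tag{7}$$

### A.1 The upper bound

Let $b\ne a$, and put
$$u=q_a,\qquad s=q_b,\qquad I=\{i:s\le q_i\le u\},\qquad\Lambda=\eta_a\,\mathbb ED_a.$$
By (2), $\Lambda\ge\lambda$. In every ranking, the classes of $I$ are consecutive. The first of them either has no predecessor or is the untied class $a$. Hence
$$\eta_i\,\mathbb ED_i\le\Lambda+\mathbb E\big[\eta_{i^-}C_{i^-}\mathbf 1\{i^-\in I\}\big]\qquad(i\in I).\tag{8}$$

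**The case $|I|=2$.** If $u>s$, then (5), (6) and (8) give
$$\eta_bd(s)\le\eta_a(D_a+C_a)\le2^\gamma\eta_ad(u)\le2^\gamma\eta_ad(s).$$

If $u=s$, then $a$ and $b$ are the two predicted classes. Let $\mu$ be the probability that $a$ is first. Let $s'$ be the next lower value of $q$, or 0 if there is none. Put $N=(D+C)(u,u)$ and $N'=D(u,s')$. Equating (2) for $a$ and $b$ gives
$$\eta_a\big(\mu N+(1-\mu)N'\big)=\eta_b\big(\mu N'+(1-\mu)N\big).$$
Both $N$ and $N'$ lie in $[d(u),2^\gamma d(u)]$, so again $\eta_b\le2^\gamma\eta_a$.

**The case $|I|\ge3$.** Now $s\le1/3$. We subtract a baseline from each $\eta_i$ and sum the excesses, so that the downward pushes telescope.

Put $\kappa=\gamma uL(s)$ and $S=(1+\kappa)\Lambda$. By (7), $C_i/D_i\le\kappa/(1+\kappa)$ whenever $i,i^+\in I$. Let $M_i$ be the largest value of $D_i$ over all rankings of $q$, and let
$$\xi_i=\max\{\eta_i-S/M_i,\,0\}.$$
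Then $\eta_iC_i\le\kappa\Lambda+\xi_iC_i$ whenever $i,i^+\in I$. Insert this in (8) and subtract $S\,\mathbb ED_i/M_i$ from both sides. The right side remains non-negative, so
$$\xi_i\,\mathbb ED_i\le S\,\mathbb E[1-D_i/M_i]+\mathbb E\big[\xi_{i^-}C_{i^-}\mathbf 1\{i^-\in I\}\big].$$
Summing over $I$ gives
$$\sum_{i\in I}\xi_i\,\mathbb E\big[D_i-C_i\mathbf 1\{i^+\in I\}\big]\le S\,\mathbb E\sum_{i\in I}(1-D_i/M_i).\tag{9}$$

On the right of (9), only the last member of each tied group contributes. Consider a tied group at level $t>s$, followed by level $t'$. By (5), it contributes at most $1-(1-t+t')^\gamma\le\gamma(t-t')$.

Let $s+\delta$ be the highest tied level in $I$ above $s$, with $\delta=0$ if there is none. These groups together contribute at most $\gamma\delta$. Since the probabilities sum to one,
$$\delta\le u-s,\qquad\delta\le(1-3s)/2.$$
Level $s$ contributes $1-D(s,s')/M_b$, where $s'$ is the next lower level or 0. This contribution is zero when $b$ is untied.

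On the left of (9), every coefficient is positive. The quantity $D_b-C_b\mathbf 1\{b^+\in I\}$ equals either $1/s$ or $D(s,s')$. Both are at least $m=\min\{1/s,d(s)\}$. Therefore
$$m\eta_b\le\frac{Sm}{M_b}+S\Big(1-\frac{D(s,s')}{M_b}+\gamma\delta\Big)\le S(1+\gamma\delta).$$
By (5), $\Lambda\le\eta_a(1+\gamma/e)/u$. Writing $A=sL(s)$, we obtain
$$\min\{1,\phi(s)\}\,\frac{\eta_b}{\eta_a}\le\Big(1+\frac\gamma e\Big)\Big(\frac su+\gamma A\Big)(1+\gamma\delta).$$
Using $u\ge s+\delta$, $\gamma s-1\le\gamma^2s^2/4$ and $s\le A$, we have
$$\frac su(1+\gamma\delta)\le1+\frac{\delta(\gamma s-1)}{s+\delta}\le1+\frac{\gamma^2A\delta}{4}.$$
Put $\zeta=1-3s$ and $B=\frac58A\zeta$. Since $\delta\le\zeta/2$,
$$\min\{1,\phi(s)\}\,\frac{\eta_b}{\eta_a}\le Q(\gamma):=\Big(1+\frac\gamma e\Big)(1+A\gamma+B\gamma^2).\tag{10}$$
The coefficients of $\gamma,\gamma^2,\gamma^3$ in $Q$ are $A+1/e$, $A/e+B$ and $B/e$. It remains to bound $Q$ by both $2^\gamma$ and $2^\gamma\phi(s)$.

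**Proof that $Q(\gamma)\le2^\gamma$.** We have $A\le1/e$ and $A\le2\sqrt s/e$. The maximum of $\sqrt s\,(1-3s)$ is $2/9$, so $B\le5/(18e)$. Hence
$$A/e+B<0.238<\frac{(\log2)^2}{2},\qquad B/e<0.038<\frac{(\log2)^3}{6}.$$
Thus all non-constant coefficients of the power series $(2^\gamma-Q(\gamma))/\gamma$ are non-negative, and it suffices to check $\gamma=1$. We have
$$A+B\le\frac{\sqrt s\,(13-15s)}{4e}<0.43,$$
since the middle expression is largest at $s=13/45$. So $Q(1)<1.368\cdot1.43<2$.

**Proof that $Q(\gamma)\le2^\gamma\phi(s)$.** Put $h=\log(2-2s)$ and $A'=A/(1-s)$, so that $2^\gamma\phi(s)=e^{h\gamma}(1+A'\gamma)$. This power series has positive coefficients. It suffices to show
$$h+A'\ge A+\frac1e,\qquad hA'+\frac{h^2}{2}\ge\frac Ae+B,\qquad\frac{h^2A'}{2}\ge\frac Be.$$

For $s\le1/4$, we have $h\ge\log(3/2)>1/e$. For $1/4\le s\le1/3$, we have $h>0.28$ and $A'-A\ge(\log4)/12>0.11$. This proves the first inequality.

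Next, $h/(1-s)$ decreases on $[0,1/3]$ and exceeds $0.43$ at $s=1/3$. So $hA'\ge A/e$. Concavity of $h$ in $s$ gives $h\ge\log\frac43+\zeta\log\frac32$. By the AM–GM inequality,
$$\frac{h^2}{2}\ge2\zeta\log\tfrac43\log\tfrac32\ge0.233\,\zeta\ge\frac{5\zeta}{8e}.$$
Since $A\le1/e$ and $A'\ge A$, the other two inequalities follow.

Now (10) gives $\eta_b\le2^\gamma\eta_a$. The bound on the excess error follows from $\eta_a+\eta_b\le1$. ∎

### A.2 Sharpness

Fix $p\in(1/2,1)$. Set $q_1=p$ and $q_j=(K+1-j)\varepsilon$ for $j\ge3$, and give the remaining mass to $q_2$. For small $\varepsilon$, the coordinates are strictly decreasing. Define $\eta$ by (3).

For $j\ge3$ we have $q_jD_j\to1$ and $C_j=O(\log(1/\varepsilon))$. Induction then gives $\eta_j=\Theta(\varepsilon)$. By (6), as $\varepsilon\to0$,
$$\frac{\eta_2}{\eta_1}=\frac{D_1+C_1}{D_2}\longrightarrow\frac{2^\gamma d(p)}{d(1-p)}.\tag{11}$$

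Consider the Hessian of $\mathcal R$ in the coordinates $(q_1,q_3,\dots,q_K)$. Labels 1 and 2 contribute a bounded matrix. Its first diagonal entry is $2^\gamma\eta_1f''(p)+\eta_2f''(1-p)+o(1)$, which has a positive limit.

The term of a label $j\ge3$ does not involve $q_1$. It satisfies
$$\eta_j\partial_u^2F\sim\frac{\eta_j}{q_j^2}\to\infty,\qquad\eta_j\partial_u\partial_vF=O(1),\qquad\eta_j\partial_v^2F=o(1).$$
So every other diagonal entry tends to $+\infty$, while the off-diagonal entries stay bounded. By the Schur complement criterion, the Hessian is positive definite for small $\varepsilon$. Hence $q$ is a strict local minimizer.

Let $\varepsilon\to0$ and then $p\downarrow1/2$. This gives $\eta_2/\eta_1\to2^\gamma$ and $\eta_1+\eta_2\to1$. ∎

### A.3 Frozen rankings

Let $g=\min_i(q_i-q_{i^+})>0$ at the initialization. The initial risk is at most $(1-g)^\gamma L(g)$. For large $\gamma$, this is less than $(\min_i\eta_i)\log2$.

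The logit gradient is bounded by (5). So the flow exists, and the risk does not increase, until the first tie. At that time, under the initial ranking, some class has $q_i=q_{i^+}\le1/2$. Its term in the risk is $\eta_iL(q_i)\ge\eta_i\log2$, a contradiction. ∎

## B. Proof of Lemma 1

Let $\psi_i=q_iD_i-q_{i^+}C_i$. With $g=q_i-q_{i^+}$, this equals
$$\psi_i=(1-g)^\gamma+\gamma g(1-g)^{\gamma-1}L(q_i).$$
Equation (2) for class 1 reads $\lambda=\eta_1D_1$. Multiply each of the other equations by $q_i$ and sum. Using (6),
$$\sum_{i\ne1}\eta_i\,\mathbb E\psi_i=\lambda(1-p)+v\eta_1C_1=\eta_1(1-p)(1+x)^\gamma d(p).$$
This is (4), with $\bar\psi=\sum_{i\ne1}\eta_i\,\mathbb E\psi_i/(1-\eta_1)$.

For $i\ne1$, we have $\psi_i\le1+\gamma q_iL(q_i)\le1+\gamma\sqrt v$.

For the lower bound, let $s\in[v,1)$. Then $g\in[0,s]$ and
$$\psi_i\ge k(g):=(1-g)^\gamma+\gamma g(1-g)^{\gamma-1}L(s).$$
The derivative $k'(g)$ has the sign of $L(s)(1-\gamma g)-(1-g)$. This expression is affine in $g$ and non-positive at $g=1$. So it cannot change sign from negative to positive on $[0,1]$. Hence, on $[0,s]$,
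$$k(g)\ge\min\{k(0),k(s)\}=\min\{1,\phi(s)\}.\qquad∎$$

Since $\phi(t)\ge k(t)$ for $t\le s$, the same argument gives
$$\phi(t)\ge\min\{1,\phi(s)\}\qquad(0<t\le s<1).\tag{12}$$

## C. Proof of Theorem 2

**Part (a).** The function
$$G(p)=\frac{2^\gamma\phi(p)}{\phi(1-p)}=2^\gamma\Big(\frac{1-p}{p}\Big)^{\gamma-1}\frac{r(p)}{r(1-p)}$$
is strictly decreasing. Write $\phi(t)=(1-t)^\gamma(1+\gamma\alpha(t))$, where $\alpha(t)=tL(t)/(1-t)$.

Since $\alpha(2/3)=2\log\frac32>\frac12\log3=\alpha(1/3)$, we have $G(2/3)>1$.

Also $0.5159<\alpha(0.3)<0.516$ and $\alpha(0.7)<0.833$. For $\gamma\ge2$,
$$\frac{1+\gamma\alpha(0.7)}{1+\gamma\alpha(0.3)}\le1+\frac{0.318\,\gamma}{2.03}<1+\frac\gamma6\le\Big(\frac76\Big)^\gamma.$$
So $G(0.7)<1$. Thus $v_\gamma$ exists, is unique, and lies in $(2/3,0.7)$.

Bernoulli's inequality gives $0.7^{-\gamma}\ge2.04^{\gamma/2}\ge1+0.52\gamma$, so $\phi(0.3)<1$. Put $s=1-v_\gamma>0.3$. By (12), $\phi(s)<1$.

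Let a stationary prediction have confidence $p>v_\gamma$. Its predicted class is unique, say class 1, and all its other coordinates are below $s$. The function $\phi$ is strictly decreasing on $[1/e,1)$, because $1-t$ and $tL(t)$ both decrease there. Lemma 1 gives
$$\bar\psi\ge\phi(s)=2^\gamma\phi(v_\gamma)>2^\gamma\phi(p)\ge(1+x)^\gamma\phi(p).$$
By (4), $\eta_1>p$.

Conversely, let $p\in(1/2,v_\gamma)$ and take the local minimizers of Section A.2. By (11),
$$\frac{\eta_1}{1-\eta_1}\longrightarrow\frac{p}{(1-p)\,G(p)}<\frac p{1-p}.$$
So they are over-confident for small $\varepsilon$. If $p$ is close to $v_\gamma$, this limit exceeds 1, and class 1 is the Bayes class.

**Part (b).** By Theorem 1(a), class 1 is eventually the only predicted class. We use the notation of Lemma 1 and its proof.

Every other class has $q_i\le1/2$, and hence $\psi_i\ge2^{-\gamma}$. Multiplying (2) by $q_i$ and summing over all classes gives
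$$\lambda=\sum_i\eta_i\,\mathbb E\psi_i\ge(1-\theta)2^{-\gamma}.$$
For a class with $q_i=v$, equations (2) and (5) give $\lambda\le\eta_i(1+\gamma/e)/v$. Therefore $v\to0$, and so $\bar\psi\to1$.

Also $\lambda=\theta D_1\le2^\gamma d(p)$, so $p$ stays away from 1. Hence $x\to0$. Now (4) gives $(1-p)d(p)\to(1-\theta)/\theta$. The function $(1-p)d(p)$ is a decreasing homeomorphism from $(0,1)$ onto $(0,\infty)$, so $p\to p_\theta$.

For FL, the first-order condition is $\eta_id(q_i)=\lambda$. It gives
$$\sum_{i\ne1}\eta_i\phi(q_i)=\theta(1-p)d(p).$$
The same estimates show that $v\to0$, so the left side tends to $1-\theta$. The limit is again $p_\theta$.

Finally, such stationary sequences exist. Make the other posteriors equal, take $q=(p,v,\dots,v)$, and rank the tied classes uniformly at random. By symmetry, (2) reduces to one equation, continuous in $p$. As $K\to\infty$, the difference of its two sides tends to $\theta d(p)-(1-\theta)/(1-p)$. This changes sign at $p_\theta$, so the equation has a solution for large $K$. ∎

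## D. Proof of Theorem 3

**Part (a).** We may assume that $\rho=\rho(F)$ is finite. Put $N(t)=(D+C)(t,t)$.

Let $0<s\le t$ and $2t+s\le1$. Extend $(t,t,s)$ to a non-increasing probability vector by splitting any remaining mass into pieces of size at most $s$. The posterior (3) makes this vector stationary, with $\eta_2/\eta_1=N(t)/D(t,s)$. Classes 1 and 2 are both predicted, so
$$N(t)/\rho\le D(t,s)\le\rho N(t).\tag{13}$$

On $[v',u]$, define $\Phi(t)=F(t,\min\{t,v\})-F(t,v')$. Then $\Phi(v')=0$. For $t>v$, (13) gives
$$\Phi'(t)=D(t,v')-D(t,v)\le(1-\rho^{-2})D(t,v')\le2(\rho-1)D(t,v').$$

For $t<v$, we have $3t\le1$, so (13) also applies with $s=t$. It gives
$$C(t,t)\le(1-1/\rho)N(t)\le(\rho-1)D(t,v').$$
Therefore
$$\Phi'(t)=D(t,v')-N(t)+2C(t,t)\le3(\rho-1)D(t,v').$$

Integrating over $[v',u]$ yields
$$F(u,v)-F(u,v')\le3(\rho-1)\big(F(v',v')-F(u,v')\big).$$
This is the stated bound. If $\rho=1$, then $C\ge0$ forces $F(u,v)=F(u,v')$. Letting $v'\to0$ gives the last assertion.

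**Part (b).** Put $w=1-u+\chi v$. The function $\chi$ is $C^1$, and
$$D=\frac{w^\gamma}{u}+\gamma w^{\gamma-1}L(u)(1-\chi'v),\qquad C=\chi\gamma w^{\gamma-1}L(u).$$
For $u\ge1/2$, we have $0\le\chi'v\le4(2u-1)(1-u)\le1/2$. So $D>0$ and $C\ge0$. For $u\le1/2$, we have $D=d(u)$ and $C=0$.

Let $q$ be stationary with confidence $p$. If $p\le1/2$, then (2) reads $\eta_id(q_i)=\lambda$. Since $d$ is strictly decreasing, every predicted class is a Bayes class.

If $p>1/2$, call the predicted class 1. It is the only class with $C_i\ne0$. We have $w\le(1+\chi(p))(1-p)$ and $1+\chi(p)\le2p\le p/(1-p)$. For every $b\ne1$, equation (2) therefore gives
$$\eta_bd(q_b)\le\eta_1(D_1+C_1)\le\eta_1\big(1+\chi(p)\big)^\gamma d(p)\le\eta_1p^\gamma r(p)<\eta_1d(1-p)\le\eta_1d(q_b).$$
Hence $\eta_b<\eta_1$, and $\rho(F)=1$. ∎
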